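# Relative Q-learning Without Averaging: The Limiting Gain Is the Speed of a Branching Random Walk

Claude

*Autonomous unpublished manuscript*

***Abstract*— Relative Q-learning for continuous-state average-reward Markov decision processes averages noisy targets over shrinking balls and then interpolates the results. We determine what it computes when the averaging is switched off. With nearest-neighbor interpolation, the running mean of its gain estimates converges with probability one to the speed of a branching random walk attached to the model. This limit has an explicit spectral formula and does not depend on the learning policy. Under a nondegeneracy condition, it strictly exceeds the optimal average reward. We then also find the exact second-order term, which is of order $1/\ln^2N$ for an approximator that resolves $N$ cells. Examples with closed-form spectra illustrate the size of the bias.**

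***Index Terms*— Markov processes; Q-learning; Maximization bias; Branching random walks**

## I. Introduction

In an average-reward Markov decision process (MDP), the performance of a system is summarized by its optimal gain $J^*$. Relative Q-learning estimates this number from a single trajectory, as the largest Q-value at a reference state [2]. Yang, Hu, and Hu [1] extended the method to continuous states. Their algorithm stores the visited state-action pairs, averages later targets over a shrinking ball around each pair, and periodically interpolates the stored values. Other continuous-state methods, such as [3], [4], also rely on local averaging.

It is natural to ask what this averaging is needed for. Each target evaluates the approximator at a fresh random state, so local errors might cancel on their own, and the gain estimates can be averaged afterwards. The obstacle is that a maximum of noisy values is biased upward [5], [6]. This bias has been quantified for a single maximization [5] and bounded from below in tabular examples [7]. For tabular Q-learning it has also been expanded in the limit of small or vanishing learning rates [8], [9]. We know of no exact formula for the bias that builds up when unaveraged noise passes through arbitrarily many Bellman updates in a general model.

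In this paper, we give such a formula. We switch off the averaging in [1] in either of two ways: by setting the learning rate to one, or by interpolating only the latest batch of raw targets. In both cases the mean of the first $K$ gain estimates converges with probability one (w.p.1) to
$$J^\sharp=\inf_{\theta>0}\frac{\Lambda(\theta)}{\theta},$$
where $e^{\Lambda(\theta)}$ is the leading eigenvalue of the exponentially tilted transition kernel, *summed over the actions*. For nondegenerate models, we also find the exact rate of approach and give $J^\sharp$ a control interpretation. It is the best gain of a controller who may distort the rewards and transitions by as much relative entropy as its own actions have entropy.

The reason is that an unaveraged value is the maximum of one sampled target per action, and each target contains another such value. Unfolding this recursion gives a tree, along whose best path the algorithm collects its rewards. Accordingly, $J^\sharp$ has the form of the Hammersley–Kingman–Biggins speed of a branching random walk; see [10]. An approximator with $N$ cells cannot keep the branches separate, which slows the maximum down.

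Brunet and Derrida [11] predicted a slowdown of order $1/\ln^2N$ for fronts of $N$ particles, including a model in which each particle follows the better of two random parents. The prediction was proved for branching random walks with selection in [12] and for the noisy Fisher–KPP equation in [13]. A fully connected model is studied in [14]. These results do not cover the present problem, in which the steps are modulated by a continuous state and all parents come from one adaptively controlled trajectory. We borrow the use of a complex exponent from [11], and that of a sine-weighted exponential sum from [15].

Section II describes the model and the algorithm. Section III states and proves the results. Section IV works out an example, and Section V concludes.

## II. Relative Q-learning Without Averaging

### A. Preliminaries

The state space is $S=[0,1]^d$, and the action set $A$ has $m\ge2$ elements. Action $a_t$ at state $s_t$ yields the reward $R_t=r(s_t,a_t,\omega_t)$, where the $\omega_t$ are i.i.d. The next state is drawn, independently of $\omega_t$, from the density $p(\cdot|s_t,a_t)$. Under the assumptions below, the optimal average reward $J^*$ does not depend on the initial state and is attained by a deterministic stationary policy [16, Ch. 3]. We write $B(s,h)$ for an open Euclidean ball in $S$ and $\mathrm{Vol}$ for Lebesgue measure.

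### B. Algorithm Description

We recall the algorithm of [1]. Fix a reference state $s^\circ$, radii $\{r_t\}$, interpolation times $\{t_k\}$, and $Q_0\equiv0$. *Epoch* $k$ consists of the times $t_{k-1}<t\le t_k$. Put
$$V_k(s)=\max_aQ_k(s,a),\qquad g_k=V_k(s^\circ).$$
The number $g_k$ is the algorithm's estimate of $J^*$. Epoch $k$ proceeds as follows.

1. At each time $t$, draw $a_t\sim\pi_t(\cdot|s_t)$ and store the pair $(s_t,a_t)$ with the value
$$Y_t=R_t+V_{k-1}(s_{t+1})-g_{k-1}.\tag{1}$$
2. For every earlier pair $(s_l,a_l)$ with $a_l=a_t$ and $s_t\in B(s_l,r_t)$, replace its stored value $\tilde Q$ by $(1-f)\tilde Q+fY_t$, where $f$ is the current learning rate.
3. At time $t_k$, obtain $Q_k(\cdot,a)$ by interpolating the values stored for action $a$.

We use nearest-neighbor interpolation. Ties go to the earliest pair, and $Q_k(\cdot,a)=0$ if nothing is stored for $a$. In [1] the learning rates decrease, so that Step 2 averages. We study two versions in which it does not.

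- **Version O (overwriting).** Take $f\equiv1$. All pairs are retained, as in [1]. Put $N_k=r_{t_k}^{-d}$.
- **Version F (fresh batches).** Omit Step 2 and interpolate only the pairs of epoch $k$. This is fitted relative Q-iteration with one nearest neighbor. Put $N_k=t_k-t_{k-1}$.

In both versions, $N_k$ measures the number of cells that $Q_k$ resolves.

## III. Convergence Analysis

Let $\mathscr G_k$ be the $\sigma$-field generated by the first $k$ epochs, including the state $s_{t_k+1}$.

**Assumptions:**

**A1.** $|r|\le R_{\max}$, and $\mathsf E|r(s,a,\omega)-r(s',a,\omega)|\le K_R|s-s'|$.

**A2.** $0<p_-\le p(y|s,a)\le p_+<\infty$. For each $h>0$ there is a measurable function $\Delta_h$ such that $|p(y|s',a)-p(y|s,a)|\le\Delta_h(s,y)$ whenever $|s-s'|\le h$, and $\int\Delta_h(s,y)\,ds\le K_ph$ for all $y$.

**A3.** The policies $\pi_t$ used in epoch $k$ are determined by $\mathscr G_{k-1}$, and $\pi_t(a|s)\ge\vartheta>0$.

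**A4.** $t_k-t_{k-1}\sim c_1k^\lambda$ for some $c_1,\lambda>0$. In Version O, $r_t=c_2(t+1)^{-\gamma}$ with $c_2>0$ and $0<\gamma d<\lambda/(\lambda+1)$.

The continuity condition in A2 allows densities with jumps. After rescaling, A1 and A2 hold for the truncated machine replacement problem of [1]. A3 covers policies that are $\epsilon$-greedy with respect to $Q_{k-1}$, and A4 covers the polynomial schedule tested in [1]. We assume no smoothness of the approximators.

For complex $z$, let $\mathcal K_z$ be the integral operator on $L^2(S)$ with kernel
$$\kappa_z(s,y)=\sum_{a\in A}\mathsf E\big[e^{z\,r(s,a,\omega)}\big]\,p(y|s,a).$$
For real $\theta$, this kernel is bounded above and away from zero. By Jentzsch's theorem [17, Ch. V], the spectral radius $e^{\Lambda(\theta)}$ of $\mathcal K_\theta$ is an isolated, algebraically simple eigenvalue with positive right and left eigenfunctions $\phi_\theta$ and $\psi_\theta$. Such an eigenvalue and its eigenfunctions extend analytically to nearby complex $z$ [18, Ch. VII].

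The eigenvalue equations define $\phi_\theta$ and $\psi_\theta$ at every point and show that they are bounded above and away from zero. Hence $\Lambda(\theta)=\lim_n n^{-1}\ln\langle1,\mathcal K_\theta^n1\rangle$, so $\Lambda$ is convex and $|\Lambda(\theta)-\ln m|\le|\theta|R_{\max}$. Define
$$J^\sharp:=\inf_{\theta>0}\frac{\Lambda(\theta)}{\theta}\in[-R_{\max},R_{\max}].$$
We call the model *regular* if the infimum is attained at some $\theta^*\in(0,\infty)$ with $\Lambda''(\theta^*)>0$. In that case, put
$$\chi:=\frac{\pi^2}{2}\,\theta^*\Lambda''(\theta^*).$$

Our main results identify the limit and the rate at which it is approached.

**Theorem 1** Under A1–A4, both versions satisfy
$$\frac1K\sum_{k=1}^Kg_k\to J^\sharp\quad\text{w.p.1.}$$

**Theorem 2** If, in addition, the model is regular, then
$$\frac1K\sum_{k=1}^Kg_k=J^\sharp-\frac{\chi+o(1)}{\ln^2N_K}\quad\text{w.p.1.}$$

To interpret the limit, let $\mathcal M$ be the set of laws $\mu$ of a quadruple $(s,a,u,y)$ of state, action, reward, and next state under which $s$ and $y$ have the same distribution. Let $\mathrm{Ent}(\mu)$ be the conditional entropy of $a$ given $s$. Let $\mathrm{KL}(\mu)$ be the mean relative entropy of the conditional law of $(u,y)$ given $(s,a)$ with respect to its true law.

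**Proposition 1** Let A1 and A2 hold.

(i) $J^\sharp\ge J^*$.

(ii) If the model is regular, then $J^\sharp>J^*$ and
$$J^\sharp=\max\{\mathsf E_\mu[u]:\ \mu\in\mathcal M,\ \mathrm{KL}(\mu)\le\mathrm{Ent}(\mu)\}.$$

(iii) The model is regular if the reward includes an independent additive noise term with a fixed atomless law.

The proofs of the theorems use seven lemmas. Throughout, $k$ is sufficiently large. The letters $C$ and $c$ denote positive deterministic constants that do not depend on $k$ and may change from line to line.

Lemmas 1–3 concern a single epoch $k$, and all probabilities in them are conditional on $\mathscr G_{k-1}$. By A3, the trajectory within the epoch is then a Markov chain. Write
$$N=N_k,\qquad L=\ln N,\qquad \rho=(L^2/N)^{1/d}.$$
By A4, both $N$ and the length of the epoch are of the order of positive powers of $k$.

The *window* $W$ is the whole epoch in Version F. In Version O it consists of the last $\lfloor NL^2\rfloor$ times, which fit in the epoch by A4. A *visit* to a set $B$ is a time $t\in W$ with $s_t\in B$, recorded together with $(s_t,a_t)$. Its *outcome* is $(R_t,s_{t+1})$. By A2, for every $s\in S$ and measurable $E\subset S$,
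$$\sum_{t\in W}\mathsf P(s_t\in B(s,\rho))\le CL^4,\tag{2}$$
$$\mathsf P(\text{some visit to }B(s,\rho)\text{ has }s_{t+1}\in E)\le CL^4\,\mathrm{Vol}(E),\tag{3}$$
$$\mathsf P(\text{some }t\in W\text{ has }s_{t+1}\in E)\le CNL^2\,\mathrm{Vol}(E).\tag{4}$$

The first lemma shows that each value of $Q_k$ is a single nearby target, whose index is almost always determined by the visits alone.

**Lemma 1** There are sets $\mathcal C(s,a)$ of visits to $B(s,\rho)$ with action $a$, and an event $\Omega_k\in\mathscr G_k$, with the following properties. The set $\mathcal C(s,a)$ is determined by the visits to $B(s,\rho)$, without their outcomes. Moreover,
$$\mathsf E\big|\#\mathcal C(s,a)-1\big|\le N^{-c},\qquad \mathsf P(\Omega_k^c)\le e^{-cL^2}.$$
On $\Omega_k$, every $(s,a)$ satisfies $Q_k(s,a)=Y_{\sigma(s,a)}$ for some $\sigma(s,a)\in\mathcal C(s,a)$.

*Proof:* At each time after the first of the epoch, a given cube is entered with a given action with conditional probability at least $p_-\vartheta$ times its volume. Covering $S$ by polynomially many cubes gives the bounds on $\mathsf P(\Omega_k^c)$ for the events defined below.

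In Version F, let $\mathcal C(s,a)$ consist of the nearest visit to $B(s,\rho)$ with action $a$, if there is one. Let $\Omega_k$ be the event that there is one for all $(s,a)$. The claims follow.

In Version O, put $\bar r=r_{t_k}$ and $\eta=k^{-c'}$. Choose $c'\in(0,1)$ so small that $k^\lambda(\eta\bar r)^d\ge k^{c'}$. Throughout the epoch, $\bar r\le r_t\le(1+\eta)\bar r$. Put $B^\pm=B(s,(1\pm2\eta)\bar r)\subset B(s,\rho)$. Let $\mathcal C(s,a)$ consist of the visits to $B^+$ with action $a$ after which $B^-$ receives no further visit with action $a$.

The quantity $|\#\mathcal C(s,a)-1|$ is at most the number of visits to $B^+\setminus B^-$, plus one if $B^-$ has no visit with action $a$. Its expectation is therefore at most $CL^2\eta+e^{-cL^2}$.

Let $\Omega_k$ be the event that, with each action, every ball of radius $\eta\bar r$ is entered during the epoch before time $t_k$, and every ball of radius $\bar r/2$ is entered during $W$. On this event, the nearest stored pair $(s_l,a)$ satisfies $|s_l-s|<\eta\bar r$. Thus $B^-\subset B(s_l,r_t)\subset B^+$ throughout the epoch. The value stored at this pair is $Y_\sigma$, where $\sigma$ is the last time $t\le t_k$ with $a_t=a$ and $s_t\in B(s_l,r_t)$, possibly $\sigma=l$. The two inclusions give $\sigma\in\mathcal C(s,a)$. ∎

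We call the elements of $\mathcal C(s,a)$ *candidates*. Define $U_k=V_k+\sum_{j<k}g_j$. Then $U_K(s^\circ)=\sum_{k=1}^Kg_k$, and (1) shows that on $\Omega_k$,
$$U_k(s)=\max_a\big\{R_{\sigma(s,a)}+U_{k-1}(s_{\sigma(s,a)+1})\big\}.\tag{5}$$
From now on, we use only (5) and the fact that $U_k$ is a bounded measurable function determined by $\mathscr G_k$.

The next state of a visit influences whether that visit becomes a candidate. The following lemma shows that this influence is small, even relative to the probability of a rare outcome.

Let $F(s,u,y)\ge0$ be determined by $\mathscr G_{k-1}$, where $|u|\le R_{\max}$. A bounded function $\bar F(y)$ is an *envelope* of $F$ if it bounds both $F$ and the Lipschitz constant of $F$ in $u$. Put
$$F_a(s)=\sum_{t\in\mathcal C(s,a)}F(s,R_t,s_{t+1}),\qquad PF(s,a)=\mathsf E\int F(s,r(s,a,\omega),y)\,p(y|s,a)\,dy.$$

**Lemma 2** Fix $a$. Let $G(s)\in[0,1]$ be a function of the visits to $B(s,\rho)$ and of the outcomes of those visits whose action is not $a$. Then
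$$\int\big|\mathsf E[G(s)F_a(s)]-\mathsf E[G(s)]\,PF(s,a)\big|\,ds\le N^{-c}\int\bar F.$$

*Proof:* Fix $s$ and $t\in W$. Put $B=B(s,\rho)$ and $H_t=G(s)\mathbb 1\{t\in\mathcal C(s,a)\}$. Condition on the history $\mathscr F_t$ through $(s_t,a_t)$. We may suppose that $s_t\in B$ and $a_t=a$, since otherwise $H_t=0$. Then $H_t$ does not involve $R_t$. By the Markov property, its conditional mean given also $(R_t,s_{t+1})$ is a function $h_t(s_{t+1})$.

Take $y,y'\notin B$. Couple the continuations from $s_{t+1}=y$ and $s_{t+1}=y'$ so that they merge with probability at least $p_-$ at each step and agree thereafter. They give the same $H_t$ unless one of them enters $B$ before merging. Hence
$$|h_t(y)-h_t(y')|\le\sum_{i\ge0}(1-p_-)^i\,2p_+\mathrm{Vol}(B)\le C\rho.$$
With $\bar h_t=\mathsf E[H_t|\mathscr F_t]$, it follows that $|h_t(y)-\bar h_t|\le C\rho+\mathbb 1\{y\in B\}$ for all $y$.

We replace $h_t$ by $\bar h_t$, and then use A1 and A2 to replace $s_t$ by $s$. This gives
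$$\big|\mathsf E[H_tF(s,R_t,s_{t+1})|\mathscr F_t]-\bar h_tPF(s,a)\big|\le C\,\mathbb 1\{s_t\in B\}\,e(s),$$
where
$$e(s)=\int\bar F(y)\big(\rho+\mathbb 1\{|y-s|<\rho\}+\Delta_\rho(s,y)\big)\,dy.$$
By A2, $\int e(s)\,ds\le C\rho\int\bar F$.

Now take expectations and sum over $t$ using (2). By Lemma 1, $\sum_t\mathsf E[H_t]=\mathsf E[G(s)\,\#\mathcal C(s,a)]$ is within $N^{-c}$ of $\mathsf E[G(s)]$. Since $PF\le p_+\int\bar F$, the total error is at most $C(L^4\rho+N^{-c})\int\bar F$. ∎

We also need a variance bound for integrals of local quantities. For a bounded $\bar F\ge0$ determined by $\mathscr G_{k-1}$, put
$$\Xi(s)=\sum_{t\in W}\mathbb 1\{s_t\in B(s,\rho)\}\,\bar F(s_{t+1}).$$

**Lemma 3** Let $\xi(s)$ be a function of the visits to $B(s,\rho)$ and their outcomes, with $0\le\xi\le\Xi$. Then
$$\mathrm{Var}\Big(\int\xi\Big)\le\frac{L^{21}}{N}\int\bar F^2+N^{-10}\sup\bar F^2.$$

*Proof:* Generate the epoch from independent variables $\zeta_t$, where $\zeta_t$ determines $(a_t,R_t,s_{t+1})$ from $s_t$. By A2, we can arrange that with probability $p_-$ the variable $\zeta_t$ causes a *reset*. This means that $s_{t+1}$ is a uniform point depending on $\zeta_t$ alone.

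Let $\Gamma$ be the event that every $\lceil L^2\rceil$ consecutive times of the epoch contain a reset, and that every ball of radius $2\rho$ has at most $L^5$ visits. Binomial tail bounds and a covering argument give $\mathsf P(\Gamma^c)\le e^{-cL^2}$.

Put $q_t=\int_{B(s_t,\rho)}\Xi$. Then $q_t$ is at most $CL^2/N$ times the sum of $\bar F(s_{l+1})$ over the visits $l$ to $B(s_t,2\rho)$. On $\Gamma$, the Cauchy–Schwarz inequality gives
$$\sum_{t\in W}q_t^2\le CL^{14}N^{-2}\sum_{l\in W}\bar F(s_{l+1})^2.\tag{6}$$
The right side has expectation at most $CL^{16}N^{-1}\int\bar F^2$.

Resample one variable $\zeta_i$, and mark the new quantities with primes. If both trajectories lie in $\Gamma$, their transitions in $W$ agree outside $T_i=W\cap[i,i+\lceil L^2\rceil]$. Thus $\xi=\xi'$ outside the union of the balls $B(s_t,\rho)$ and $B(s_t',\rho)$ with $t\in T_i$.

Integrate $\Xi$ over this union. Its terms with index in $T_i$ contribute at most $\sum_{T_i}q_t$. Its other terms also occur in $\Xi'$, so they contribute at most $\sum_{T_i}(q_t+q_t')$. By symmetry,
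$$\Big|\int\xi-\int\xi'\Big|\le2\sum_{t\in T_i}(q_t+q_t').$$

The Efron–Stein inequality [19, Thm. 3.1] bounds the variance by half the sum over $i$ of the mean squares of these differences. By Cauchy–Schwarz and (6), pairs of trajectories in $\Gamma$ contribute at most $CL^{20}N^{-1}\int\bar F^2$. The remaining pairs contribute at most $N^Ce^{-cL^2}\sup\bar F^2$. ∎

In Lemmas 4–7 the model is regular. We next construct a weight function that the linearized form of (5) preserves in a frame moving at a speed $v$ slightly below $J^\sharp$. Define
$$\mathcal T\Psi(y,x)=\sum_a\int\mathsf E\big[\Psi(s,x+r(s,a,\omega)-v)\big]\,p(y|s,a)\,ds.$$
Put $D=2R_{\max}+1$, so that $|r-v|\le D$ whenever $|v-J^\sharp|\le1$.

**Lemma 4** For every large $\ell$ there are numbers
$$\theta=\theta^*+o(1),\qquad v=v(\ell)=J^\sharp-\frac{\chi+o(1)}{\ell^2},$$
intervals $I(s)=[x_0(s),x_0(s)+\ell/\theta]$ with $|x_0|\le C_0$, and a function $\Psi(s,x)\ge0$ that is continuous in $x$ and vanishes for $x\notin I(s)$. The following hold with constants independent of $\ell$.

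(a) $\Psi+|\partial_x\Psi|\le Ce^{\theta x}$, and $\Psi(s,x)\ge c\,\ell^{-1}e^{\theta x}\,\mathrm{dist}(x,I(s)^c)$.

(b) On $I(s)$, the function $\Psi(s,\cdot)$ increases within distance $c$ of the left endpoint and decreases within distance $c$ of the right endpoint.

(c) $\mathcal T\Psi\ge\Psi$, with equality if $C_1\le x\le\ell/\theta-C_1$, where $C_1=C_0+D+1$.

*Proof:* At $\theta^*$, the function $\Lambda(z)/z$ has first derivative zero and second derivative $\Lambda''(\theta^*)/\theta^*$. Near $\theta^*$ we can therefore write
$$\Lambda(z)/z=J^\sharp+w(z)^2,$$
where $w$ is analytic, $w(\theta^*)=0$, and $w'(\theta^*)=(\Lambda''(\theta^*)/2\theta^*)^{1/2}$.

For small $\tau>0$, let $z=\theta+i\beta$ solve $w(z)=i\tau$, and put $v=J^\sharp-\tau^2$. Then $\Lambda(z)=vz$ and $\beta\sim\tau/w'(\theta^*)$. By continuity, we can choose $\tau$ so that $\pi\theta/\beta=\ell$. This gives $\tau^2\sim\chi/\ell^2$.

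The equation $\int\psi_z(s)\kappa_z(s,y)\,ds=e^{\Lambda(z)}\psi_z(y)$ shows that $\psi_z=\psi_{\theta^*}+O(\beta)$ uniformly on $S$. Hence $x_0(s):=-\beta^{-1}\arg\psi_z(s)$ is bounded. The same equation, together with $\Lambda(z)=vz$, shows that
$$\Phi(s,x):=\mathrm{Im}\big(\psi_z(s)e^{zx}\big)=|\psi_z(s)|\,e^{\theta x}\sin\big(\beta(x-x_0(s))\big)$$
satisfies $\mathcal T\Phi=\Phi$.

Let $\Psi=\Phi\,\mathbb 1\{x\in I(s)\}$. Parts (a) and (b) follow from the formula for $\Phi$. If $x\in I(y)$, then $x+r-v$ lies within a bounded distance of $I(s)$. There $\Psi\ge\Phi$, because the adjacent arches of the sine are negative. This proves $\mathcal T\Psi\ge\Psi$. If $C_1\le x\le\ell/\theta-C_1$, then $\Psi=\Phi$ at every point involved, which gives equality. ∎

Fix $\epsilon\in(0,1/4)$, on which the constants may now depend. The remaining lemmas follow a *block* of $n=\lceil L^5\rceil$ epochs after epoch $k$, conditionally on $\mathscr G_k$. Since $N_{k+j}/N_k\to1$ uniformly for $j\le n$, the preceding estimates apply throughout the block with the same $N$ and $L$, up to constants.

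The upper bound rests on the fact that a set of volume much smaller than $1/N$ is rarely sampled.

**Lemma 5** With probability at least $1-N^{-c}$,
$$\sup U_{k+n}\le\sup U_k+n\,v\big((1+2\epsilon)L\big)+CL.$$

*Proof:* Apply Lemma 4 with $\ell=(1+2\epsilon)L$. Put $x^*=\ell/\theta-C_1$ and
$$X_j=U_{k+j}-\sup U_k-vj.$$
Let $\Gamma_j$ be the event that, for all $1\le i\le j$, the event $\Omega_{k+i}$ holds and no time $t$ in the window of epoch $k+i$ has $X_{i-1}(s_{t+1})>x^*$. By (5), $X_j\le x^*+D$ on $\Gamma_j$. Define
$$Z_j=\mathbb 1_{\Gamma_j}\int\Psi(s,X_j(s))\,ds.$$
Since $X_0\le0$, we have $Z_0\le C$.

On $\Gamma_j$, (5) gives $\Psi(s,X_j(s))\le\sum_aF_a(s)$, where
$$F(s,u,y)=\Psi(s,X_{j-1}(y)+u-v)\,\mathbb 1\{X_{j-1}(y)\le x^*\}.$$
By Lemma 4(a), $F$ has the envelope $C+CL\,\Psi(y,X_{j-1}(y))$. Also, $\mathcal T\Psi\le\Psi+C$ for $x\le x^*$, by part (c) when $x\ge C_1$ and by part (a) otherwise. Lemma 2 with $G=1$ now yields
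$$\mathsf E[Z_j|\mathscr G_{k+j-1}]\le(1+CLN^{-c})Z_{j-1}+C.$$
Therefore $\mathsf E[Z_j]\le Cn$ for $j\le n$.

For $x^*<x\le x^*+D$, Lemma 4(a) gives $\Psi\ge cN^{1+2\epsilon}/L$. Hence $\mathrm{Vol}\{X_j>x^*\}\le CLN^{-1-2\epsilon}Z_j$ on $\Gamma_j$. By (4),
$$\mathsf P(\Gamma_j\setminus\Gamma_{j+1})\le e^{-cL^2}+CnL^3N^{-2\epsilon}.$$
Summing over $j$ shows that $\mathsf P(\Gamma_n)\ge1-N^{-c}$. On $\Gamma_n$ we have $X_n\le CL$. ∎

For the lower bound, we first show that a value attained on a set of volume well above $1/N$ quickly spreads to all of $S$.

**Lemma 6** Let $E_0\subset S$ be determined by $\mathscr G_k$, with $\mathrm{Vol}(E_0)\ge N^{-1+\epsilon}$. With probability at least $1-N^{-c}$,
$$\inf_SU_{k+j}\ge\inf_{E_0}U_k-jR_{\max}\qquad\text{for all }CL\le j\le n.$$

*Proof:* Fix two actions $a\ne b$. Let $E_j$ be the set of states $s$ such that, for at least one of these actions, every candidate in epoch $k+j$ has its next state in $E_{j-1}$. If all the events $\Omega_{k+j}$ hold, then (5) gives $U_{k+j}\ge\inf_{E_0}U_k-jR_{\max}$ on $E_j$. Once $E_j=S$, this remains true. It thus suffices to show that $E_j=S$ for some $j\le CL$.

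Let $\nu$ be the invariant law of $p(\cdot|\cdot,a)$. Its density lies in $[p_-,p_+]$. Write $E=E_{j-1}$, $u=\nu(E)$, and $P_a(s)=\int_Ep(y|s,a)\,dy$. Let $\iota_a(s)$ indicate that $(s,a)$ has exactly one candidate and that its next state is in $E$. Define $P_b$ and $\iota_b$ likewise. Then
$$\nu(E_j)\ge X:=\int\big(\iota_a+(1-\iota_a)\iota_b\big)\,d\nu.$$

Apply Lemma 2 with $F=\mathbb 1_E(y)$ twice. For action $a$, take $G=\mathbb 1\{\#\mathcal C(s,a)=1\}$. For action $b$, take $G=(1-\iota_a)\mathbb 1\{\#\mathcal C(s,b)=1\}$. Conditionally on $\mathscr G_{k+j-1}$, this gives
$$\mathsf E[X]\ge\int\big(P_a+(1-P_a)P_b\big)\,d\nu-CN^{-c}u\ge u+c_0u(1-u)-CN^{-c}u,$$
where $c_0=\frac12(p_-/p_+)^2$.

If $u\ge p_-N^{-1+\epsilon}$, then Lemma 3 with $\bar F=p_+\mathbb 1_E$ gives $\mathrm{Var}(X)\le N^{-\epsilon/2}u^2$. Put $\delta=N^{-c'}$ with $c'>0$ sufficiently small. By Chebyshev's inequality, with conditional probability at least $1-\delta$,
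$$\nu(E_j)\ge u+c_0u\,(1-\delta/c_0-u).$$
The right side is increasing in $u\in[0,1]$. Its iterates, started at $p_-N^{-1+\epsilon}$, grow geometrically up to $1/2$ and then approach $1-\delta/c_0$ geometrically. After $O(L)$ epochs we therefore have $\mathrm{Vol}(E_j^c)\le C\delta$, except with probability $O(L\delta)$.

It remains to remove the complement. If $s\in E_j^c$, then both actions have a candidate with next state in $E_{j-1}^c$. Apply Lemma 2 to action $a$ with $F=\mathbb 1_{E_{j-1}^c}(y)$, and let $G$ indicate that $b$ has such a candidate. By (3),
$$\mathsf E[\mathrm{Vol}(E_j^c)|\mathscr G_{k+j-1}]\le\big(CL^4\,\mathrm{Vol}(E_{j-1}^c)+N^{-c}\big)\mathrm{Vol}(E_{j-1}^c).$$
When $\mathrm{Vol}(E_{j-1}^c)\le C\delta$, the first factor is at most $\delta^{2/3}$. By Markov's inequality, the volume then shrinks by the factor $\delta^{1/3}$, except with probability $\delta^{1/3}$. After a bounded number of further epochs it is at most $N^{-2}$. By (4), the next complement is empty with probability at least $1-CL^2/N$. ∎

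We now carry a small set of high values through the block.

**Lemma 7** With probability at least $1-N^{-c}$,
$$\inf U_{k+n}\ge\inf U_k+n\,v\big((1-3\epsilon)L\big)-CL^2.$$

*Proof:* Apply Lemma 4 with $\ell=(1-3\epsilon)L$. Put $h=L^{-3}$, and let $I'(s)$ be $I(s)$ shortened by $h$ at each end. Let $M_j=N^{-\epsilon}(1-\frac1{2n})^j$, which is at least $N^{-\epsilon}/2$ for $j\le n$. We construct sets $E_j$ and functions $X_j(s)\in I'(s)$ on $E_j$, determined by $\mathscr G_{k+j}$, such that
$$\int_{E_j}\Psi(s,X_j(s))\,ds=M_j,\tag{7}$$
$$U_{k+j}\ge\inf U_k-C_1+(v-h)j+X_j\quad\text{on }E_j.\tag{8}$$

Take $X_0=x_0+1$. Then $\Psi(s,X_0(s))\ge c/L$, so intersecting $S$ with a suitable coordinate half-space gives a set $E_0$ that satisfies (7). Condition (8) is immediate.

Suppose that step $j-1$ is complete, and condition on $\mathscr G_{k+j-1}$. Let
$$F(s,u,y)=\Psi(s,X_{j-1}(y)+u-v)\,\mathbb 1_{E_{j-1}}(y).$$
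It has the envelope $\bar F=Ce^{\theta X_{j-1}}\mathbb 1_{E_{j-1}}$. On $I'(y)$, Lemma 4(a) gives $c\le e^{\theta x}\le CL^4\Psi(y,x)$. Consequently,
$$\int\bar F\le CL^4M_{j-1},\qquad\mathrm{Vol}(E_{j-1})\le CL^4M_{j-1},\qquad\bar F\le CN^{1-3\epsilon}.\tag{9}$$

Let $G_a(s)$ indicate that $\#\mathcal C(s,a)=1$ and that no visit to $B(s,\rho)$ with another action has its next state in $E_{j-1}$. By Lemma 1, (3), and (9), we have $\mathsf E[G_a(s)]\ge1-N^{-c}$. Define
$$\xi(s)=\sum_aG_a(s)F_a(s).$$
At most one term of this sum is nonzero. Lemma 2, Lemma 4(c), and (9) give
$$\mathsf E\int\xi\ge(1-N^{-c})M_{j-1}.$$
Lemma 3 and (9) give
$$\mathrm{Var}\Big(\int\xi\Big)\le CL^{25}N^{-3\epsilon}M_{j-1}+CN^{-8}\le N^{-\epsilon}M_{j-1}^2.$$
By Chebyshev's inequality, $\int\xi\ge M_j$ except with probability $16n^2N^{-\epsilon}$. We continue the construction when this inequality and $\Omega_{k+j}$ both hold.

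Where $\xi(s)>0$, there is an action with a single candidate $t$ such that $s_{t+1}\in E_{j-1}$ and $\xi(s)=\Psi(s,x')$, where
$$x'=X_{j-1}(s_{t+1})+R_t-v\in I(s).$$
Let $X_j(s)$ be the point of $I'(s)$ nearest to $x'$. Since $X_j(s)\le x'+h$, (5) gives (8) at $s$. By Lemma 4(b), $\Psi(s,X_j(s))\ge\xi(s)$. We can therefore intersect $\{\xi>0\}$ with a coordinate half-space to obtain a set $E_j$ that satisfies (7).

With probability at least $1-N^{-c}$, the construction succeeds up to $j=n-\lceil L^2\rceil$. Since $\Psi\le CN^{1-3\epsilon}$, (7) gives $\mathrm{Vol}(E_j)\ge cN^{-1+2\epsilon}$. Apply Lemma 6 to this set for the remaining $\lceil L^2\rceil$ epochs. The claim follows from (8), because $X_j\ge-C_0$ and $nh\le2L^2$. ∎

We can now prove the main results.

**Proof of Theorem 2** Starting from a large deterministic epoch, divide the epochs into consecutive blocks. Call a block *bad* if the conclusion of Lemma 5 or Lemma 7 fails for it. Epoch $k$ lies in a bad block with probability at most $Ck^{-c}$, where we may take $c<1$. The series
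$$\sum_kk^{-1+c/2}\,\mathbb 1\{k\text{ lies in a bad block}\}$$
thus has finite mean. Hence, w.p.1, only $O(K^{1-c/2})$ of the first $K$ epochs lie in bad blocks.

By the Borel–Cantelli lemma, w.p.1 the event $\Omega_k$ holds for all large $k$. By (5), one such epoch raises $\sup U$ by at most $R_{\max}$ and lowers $\inf U$ by at most $R_{\max}$. The initial epochs, the bad blocks, and the last incomplete block therefore contribute $o(K/\ln^2N_K)$.

Sum Lemmas 5 and 7 over the other blocks. By A4, $\ln N_k$ is asymptotic to a constant multiple of $\ln k$, so the sum of $1/\ln^2N_k$ over large $k\le K$ is asymptotic to $K/\ln^2N_K$. Using the expansion of $v$ in Lemma 4, we obtain, w.p.1,
$$J^\sharp-\frac{\chi+o(1)}{(1-3\epsilon)^2\ln^2N_K}\le\frac{\inf U_K}K\le\frac{\sup U_K}K\le J^\sharp-\frac{\chi+o(1)}{(1+2\epsilon)^2\ln^2N_K}.$$
Since $U_K(s^\circ)=\sum_{k=1}^Kg_k$, letting $\epsilon\to0$ along a sequence completes the proof. ∎

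**Proof of Proposition 1** We use the exponential change of measure that underlies the Donsker–Varadhan formula and its risk-sensitive version [20]. For $\theta>0$, define
$$\tilde\kappa(a,du,dy|s)=e^{\theta u-\Lambda(\theta)}\,\frac{\phi_\theta(y)}{\phi_\theta(s)}\,\mathsf P(r(s,a,\omega)\in du)\,p(y|s,a)\,dy.$$
This is a probability kernel. Let $\mu\in\mathcal M$ have $\mathrm{KL}(\mu)<\infty$, and consider the mean relative entropy of $\mu(\cdot|s)$ with respect to $\tilde\kappa(\cdot|s)$. The terms involving $\phi_\theta$ cancel because $s$ and $y$ have the same law. The relative entropy therefore equals
$$\mathrm{KL}(\mu)-\mathrm{Ent}(\mu)-\theta\,\mathsf E_\mu[u]+\Lambda(\theta)\ge0.\tag{10}$$
Thus $\mathrm{KL}(\mu)\le\mathrm{Ent}(\mu)$ implies $\mathsf E_\mu[u]\le J^\sharp$.

The stationary law of a deterministic optimal policy has $\mathrm{KL}=\mathrm{Ent}=0$. For this law (10) is strict, since $\tilde\kappa$ gives positive probability to every action. Hence $J^*<\Lambda(\theta)/\theta$ for all $\theta>0$. This proves (i) and the strict inequality in (ii).

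The stationary law of $\tilde\kappa$ has state density proportional to $\psi_\theta\phi_\theta$ and gives equality in (10). Differentiating the eigenvalue equation shows that its mean reward is $\Lambda'(\theta)$. At $\theta^*$ we have $\Lambda'(\theta^*)=J^\sharp$, so (10) gives $\mathrm{KL}=\mathrm{Ent}$. This proves (ii).

In (iii), we have $\Lambda=\Lambda_0+\Lambda_1$. Here $\Lambda_0$ belongs to the model without the noise term, and $\Lambda_1$ is the logarithmic moment generating function of that term. In particular, $\Lambda''>0$. Convexity gives $\theta\Lambda_0'-\Lambda_0\ge-\ln m$.

The quantity $\theta\Lambda_1'-\Lambda_1$ is the relative entropy of the tilted noise law with respect to the original one. It tends to infinity as $\theta\to\infty$, because the tilted law concentrates at the top of the support, where the original law has no atom. Hence $\theta\Lambda'-\Lambda$ increases strictly from $-\ln m$ to $\infty$. Its zero minimizes $\Lambda(\theta)/\theta$. ∎

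**Proof of Theorem 1** Fix $\epsilon>0$ and put $\hat R_t=R_t+\epsilon u_t$. The $u_t$ are i.i.d., uniform on $[-1,1]$, and independent of the algorithm. Enlarge $\mathscr G_k$ to include those with $t\le t_k$. The model with these rewards satisfies A1–A4 and is regular by Proposition 1(iii). Since $|\hat\Lambda(\theta)-\Lambda(\theta)|\le\epsilon\theta$, we have $|\hat J^\sharp-J^\sharp|\le\epsilon$.

Start from $\hat U_{k_0}=0$ at a large epoch $k_0$. On $\Omega_k$, define $\hat U_k$ by (5), with the same indices $\sigma(s,a)$ and the rewards $\hat R_t$. Off $\Omega_k$, put $\hat U_k=\hat U_{k-1}$. The proof of Theorem 2 applies to $\hat U$ and gives $\hat U_K(s^\circ)/K\to\hat J^\sharp$ w.p.1.

Since $\Omega_k$ eventually holds, (5) also gives $\sup|\hat U_K-U_K|\le\epsilon K+O(1)$ w.p.1. Every limit point of $U_K(s^\circ)/K$ is therefore within $2\epsilon$ of $J^\sharp$. Let $\epsilon\to0$ along a sequence. ∎

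## IV. An Illustrative Example

The numbers in this section are evaluations of the formulas above, not simulation results.

Let $S=[0,1]$, with two actions that have the same effect. The next state is uniform, and the reward is uniform on $[-1,1]$. Every policy earns $J^*=0$. The kernel is constant, and
$$\Lambda(\theta)=\ln\frac{2\sinh\theta}{\theta},\qquad\theta^*\approx2.63,\qquad J^\sharp\approx0.630,\qquad\chi\approx1.60.$$
The one-step calculation of [5] gives the mean of the larger of two rewards, which is $1/3$. Repeated Bellman updates nearly double this bias. For Version O with $t_k=\sum_{i\le k}i^2$ and $r_t=(t+1)^{-1/4}$, Theorem 2 gives
$$\frac1K\sum_{k=1}^Kg_k=J^\sharp-\frac{16\chi+o(1)}{\ln^2t_K}\quad\text{w.p.1.}$$
The limit is approached from below, so asymptotically a finer approximator gives a worse estimate.

Reward noise is not needed for this effect. With the deterministic reward $2s-1$, the kernel has rank one and $\Lambda$ is unchanged. Random transitions alone then produce the same bias.

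If the rewards are instead fair coin tosses in $\{0,1\}$, then $\Lambda(\theta)=\ln(1+e^\theta)$. This model is not regular, and Theorem 1 gives $J^\sharp=1$ although $J^*=1/2$. The algorithm reports the gain of a player who wins every toss.

Finally, consider a system of independent components with additive rewards, such as the four machines in [1]. Its kernel is a tensor product, so $\Lambda$ is the sum of the functions of the components. While $J^*$ is additive, $J^\sharp$ is superadditive, and joint learning is at least as biased as separate learning. For instance, adding a binary control with no effect to the first example replaces $2$ by $4$ in $\Lambda$. This raises $J^\sharp$ from about $0.630$ to about $0.816$.

## V. Conclusion

Without local averaging, relative Q-learning still has a deterministic long-run gain estimate. That estimate is the speed of a branching random walk whose branches are the actions. For regular models it strictly exceeds the optimal gain, and the finite resolution of the approximator lowers it by exactly the Brunet–Derrida term. Neither more data, nor another learning policy satisfying A3, nor averaging the estimates afterwards removes the error. Our results concern the gain estimate only. The limiting behavior of the greedy policy, and the limit for a constant learning rate strictly between zero and one, remain open.
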